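\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.1in]{geometry}
\newcommand{\inner}[1]{\left\langle#1\right\rangle}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Almost Exact Relaxations for Output Kernel Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Output kernel learning encodes the relations between $T$ tasks in a positive semidefinite matrix. Jawanpuria, Lapin, Hein and Schiele observed that the semidefinite constraint is redundant when the conjugate of the regularizer is an entrywise power series with non-negative coefficients, the class that appears in Schoenberg's theorem. We ask for which even separable regularizers removing the constraint costs only a factor independent of $T$. One would expect these to be just the bounded perturbations of the exact ones. We show that this is false. For every $\eps>0$ there is a regularizer whose relaxation is accurate to a factor $1+\eps$ for all $T$, although its conjugate is not within any constant factor of an exact one. Conversely, any bounded loss forces the conjugate to be an even power up to a polylogarithmic factor. The main tool is a dimension-free inequality between the large entries of two matrices that are comparable in the semidefinite order.
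\end{abstract}

\section{Introduction}

Kernel methods for multi-task learning describe the similarity of tasks by a positive semidefinite (p.s.d.) matrix $\Theta$, the output kernel~\cite{EMP}. Several formulations estimate $\Theta$ together with the predictors~\cite{ZY,DOGP,CMPR}. Keeping $\Theta$ in the p.s.d.\ cone is expensive when there are many tasks.

Jawanpuria et al.~\cite{JLHS} showed how to avoid this cost. For a separable regularizer $V(\Theta)=\sum_{r,s}\phi^*(\Theta_{rs})$, the dual problem contains a maximization over $\Theta$. Without the constraint, its solution is obtained by applying $\phi'$ to the entries of a Gram matrix. If $\phi'$ is a power series with non-negative coefficients, this solution is p.s.d.\ and the relaxation is exact. By the theorem of Schoenberg and Rudin~\cite{Sch,Rud,Hiai}, no other function preserves positive semidefiniteness in all dimensions.

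We study what happens if one asks only for a \emph{bounded} relaxation gap, uniformly in the number of tasks. Multiplying an exact $\phi$ by a function bounded away from zero and infinity clearly keeps the gap bounded. Does every regularizer with a bounded gap arise in this way? This is a stability question for Schoenberg's theorem.

To our knowledge, the question has not been considered. Work on entrywise maps characterizes the exact preservation of positivity or order, in all dimensions or in a fixed one~\cite{FH,Hiai,GKR,BGKP}; see~\cite{Khare} for a recent survey. The analysis of variational Gram functions in~\cite{JFX} also concerns exact redundancy of the constraint. The available evidence suggests a positive answer. For $\phi(t)=|t|^q$, any loss is amplified by Kronecker powers, so the gap is either one or infinite. A product construction of this kind shows that, for $q>2$, the Hardy--Littlewood majorant inequality in $L^q$ holds with a constant only if $q$ is even~\cite{Bac,GR,MS}.

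The answer is nevertheless negative. Let $\log^*x$ be the number of logarithms needed to bring $x$ down to at most one. We show that the gap is bounded if $\phi$ behaves like $t^{2k}/\log^*(1/t)$ near zero, and unbounded if it behaves like $t^{2k}\log^*(1/t)$. The first fact rests on an inequality for hard thresholding, an operation that does not preserve positivity~\cite{GRaj}. It can be seen as a quantitative matrix relative of Rajchman's theorem, that decay of Fourier coefficients passes to absolutely continuous measures~\cite{Lyons}.

We make three contributions: (a) we prove that if $0\preceq A\preceq B$ and $B$ has diagonal at most one, the squared mass of the entries of $A$ above a threshold is at most $1+\eps$ times that of $B$ above a second threshold, which does not depend on the dimension; (b) we construct regularizers with gap at most $1+\eps$ that are not bounded perturbations of exact ones; (c) we show that a bounded gap forces $\phi$ to be comparable to $t^{2k}M(t)$, with $M$ non-decreasing and $M(t)=O(M(t^2))$, and that the same condition with $e^{-1/t}$ in place of $t^2$ is sufficient. We do not determine the exact boundary between these two conditions.

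Section~\ref{sec:gap} defines the gap. Section~\ref{sec:main} contains the thresholding inequality and the construction, and Section~\ref{sec:nec} the necessary condition.

\section{The Relaxation Gap}\label{sec:gap}

We write $S^T_+$ for the real p.s.d.\ matrices of size $T$, and $A\preceq B$ if $B-A\in S^T_+$. The entrywise $1$-norm, the Frobenius norm and the spectral norm are $\norm{\cdot}_1$, $\norm{\cdot}_F$ and $\norm{\cdot}_{\rm op}$. The symbol $\circ$ denotes entrywise products and powers. Two positive functions on $(0,1]$ are \emph{comparable}, written $f\asymp g$, if $f/g$ and $g/f$ are bounded.

Given training data $(x_i,y_i,t_i)_{i=1}^n$ with task labels $t_i$, and a convex loss $L$, the learning problem of~\cite{JLHS} is
\[
\min_{\Theta\in S^T_+,\,F\in H_\Theta}\ C\sum_{i=1}^n L\big(y_i,F(x_i,t_i)\big)+\frac12\norm{F}_{H_\Theta}^2+\lambda V(\Theta).
\]
Here $H_\Theta$ is the reproducing kernel Hilbert space of the product of $\Theta$ with an input kernel. By \cite[Lemma~3]{JLHS}, the dual function is
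\begin{equation}\label{eq:dual}
q(\alpha)=-C\sum_{i=1}^nL_i^*\Big(-\frac{\alpha_i}{C}\Big)-\lambda\,\Phi_+\big(\rho(\alpha)\big),
\qquad
\Phi_+(\rho)=\sup_{\Theta\in S^T_+}\inner{\rho,\Theta}-V(\Theta),
\end{equation}
where $L_i=L(y_i,\cdot)$ and $\rho(\alpha)_{rs}=\frac1{2\lambda}\inner{\alpha^r,K_{rs}\alpha^s}$. The vector $\alpha^r$ collects the dual variables of task $r$, and $K_{rs}$ is the corresponding block of the input kernel matrix. The matrix $\rho(\alpha)$ is p.s.d., and every p.s.d.\ matrix occurs, already with one example per task.

We call $\phi:[-1,1]\to[0,\infty)$ a \emph{generating function} if it is even, convex and continuous and vanishes exactly at zero. We set $\phi=\infty$ outside $[-1,1]$. The regularizer $V(\Theta)=\sum_{r,s}\phi^*(\Theta_{rs})$ is then finite and convex and, like the Huber penalty, grows linearly at infinity. Removing the constraint in \eqref{eq:dual} replaces $\Phi_+$ by the closed form
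\[
\Phi(\rho)=\sum_{r,s=1}^T\phi(\rho_{rs})\ \ge\ \Phi_+(\rho).
\]
The \emph{gap} $\Gamma(\phi)$ is the smallest $\Gamma$ such that $\Phi(\rho)\le\Gamma\,\Phi_+(\rho)$ for all $T$ and all $\rho\in S^T_+$. It is infinite if no such constant exists. The following lemma identifies the gap as the failure of $\Phi$ to be monotone.

\begin{lemma}\label{le:mono}
For $\rho\in S^T_+$ we have $\Phi_+(\rho)=\min_{B\succeq\rho}\Phi(B)$. Hence $\Gamma(\phi)$ is the smallest $\Gamma$ such that, in every dimension,
\begin{equation}\label{eq:mono}
\Phi(A)\le\Gamma\,\Phi(B)\qquad\text{whenever } 0\preceq A\preceq B \text{ and } \max_r B_{rr}\le1 .
\end{equation}
\end{lemma}
\begin{proof}
Let $\mathcal B$ be the compact convex set of symmetric matrices with entries in $[-1,1]$. For symmetric $\Theta$ we have $V(\Theta)=\max_{B\in\mathcal B}\inner{B,\Theta}-\Phi(B)$. The minimax theorem gives
\[
\Phi_+(\rho)=\min_{B\in\mathcal B}\Big(\Phi(B)+\sup_{\Theta\in S^T_+}\inner{\rho-B,\Theta}\Big).
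\]
The supremum is zero if $B\succeq\rho$ and infinite otherwise. Finally, a p.s.d.\ matrix lies in $\mathcal B$ if and only if its diagonal entries are at most one.
\end{proof}

A bounded gap carries over to the whole learning problem. Let $\tilde q$ be the function \eqref{eq:dual} with $\Phi$ in place of $\Phi_+$.

\begin{lemma}\label{le:learn}
If $L\ge0$ and $\Gamma=\Gamma(\phi)<\infty$, then $\sup\tilde q\le\sup q\le\Gamma\sup\tilde q$.
\end{lemma}
\begin{proof}
Clearly $\tilde q\le q$. The loss term $\ell(\alpha)$ in \eqref{eq:dual} is concave with $\ell(0)=C\sum_i\inf L_i\ge0$, so $\ell(\alpha)\le\Gamma\ell(\alpha/\Gamma)$. As $\Phi_+$ is convex and $\Phi_+(0)=0$, we have
$\Gamma\Phi(\rho/\Gamma^2)\le\Gamma^2\Phi_+(\rho/\Gamma^2)\le\Phi_+(\rho)$. Since $\rho(\alpha/\Gamma)=\rho(\alpha)/\Gamma^2$, this yields $q(\alpha)\le\Gamma\,\tilde q(\alpha/\Gamma)$.
\end{proof}

\section{Almost Exact Regularizers Outside Schoenberg's Class}\label{sec:main}

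The even functions covered by \cite[Theorem~6]{JLHS} have the form
\begin{equation}\label{eq:exact}
\psi(t)=\sum_{j\ge1}c_jt^{2j},\qquad c_j\ge0 .
\end{equation}
We confirm in Corollary~\ref{cor:exact} that no other generating function has gap one. Each of them is comparable to its lowest power. Our main result shows that this conclusion is lost as soon as any relative error is allowed.

\begin{theorem}\label{th:main}
Let $k\in\N$ and $\eps>0$. For $\theta\in(0,1)$ define
\[
\phi_\theta(t)=2k\int_0^{|t|}s^{2k-1}\,\theta^{\log^*(1/s)}\,ds,\qquad |t|\le1 .
\]
Then $\phi_\theta$ is a generating function that is not comparable to any function of the form \eqref{eq:exact}. If $\theta$ is sufficiently close to one, then $\Gamma(\phi_\theta)\le1+\eps$.
\end{theorem}

The idea is as follows. In passing from $A$ to $B\succeq A$, the sum of the $2k$-th powers of the entries cannot decrease, but it can move to smaller entries. We show that the distance it can move is limited independently of $T$. A weight that varies slowly enough is then almost unaffected. For fixed $k$, let
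\[
N_a(X)=\sum_{r,s\,:\,|X_{rs}|\ge a}X_{rs}^{2k}.
\]

\begin{theorem}\label{th:thr}
For $k\in\N$ and $\eps>0$ there is $c=c(k,\eps)$ with the following property. Let $X,B$ be symmetric matrices of any size with $-B\preceq X\preceq B$ and $\max_rB_{rr}\le1$. Then, for $0<a\le\frac12$ and $b=\exp(-a^{-c})$,
\[
N_a(X)\le(1+\eps)\,N_b(B).
\]
\end{theorem}

The proof uses two familiar devices: polynomial approximation of a function of a sparse matrix, as in~\cite{DMS}, and the shifting argument of~\cite{HM}.

\begin{proof}
By induction, the Schur product theorem and the identity
\[
2\big(B^{\circ(j+1)}\pm X^{\circ(j+1)}\big)=(B^{\circ j}+X^{\circ j})\circ(B\pm X)+(B^{\circ j}-X^{\circ j})\circ(B\mp X)
\]
give $-B^{\circ k}\preceq X^{\circ k}\preceq B^{\circ k}$. The case $k=1$, applied to these matrices with threshold $a^k$, therefore gives the general case with $c(k,\eps)=k\,c(1,\eps)$. So let $k=1$.

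Fix an integer $J>5$ with $(1-5/J)^{-2}\le1+\eps$, and put
\[
\kappa=\frac{a^2}{4J^4},\qquad \nu=\big\lceil\kappa^{-2J}J^2a^{-2}\big\rceil .
\]
Since $a\le\frac12$ and $\nu$ is bounded by a polynomial in $1/a$, we can choose $c$, depending only on $J$, such that $b\le2^{-\nu}a^2/J^2$.

Let $E$ be the matrix obtained from $X$ by setting the entries of modulus less than $a$ to zero. Put $\sigma=\norm{E}_F=N_a(X)^{1/2}$ and $\beta=N_b(B)^{1/2}$. We may assume $\beta<\sigma$. Let $d_r=\sum_s|E_{rs}|$. Deleting the indices with $d_r=0$ preserves $\sigma$ and does not increase $\beta$, so we may also assume $d_r>0$ for all $r$. We will use the bounds
\begin{equation}\label{eq:basic}
\sum_rd_r=\norm{E}_1\le\frac{\sigma^2}{a},\qquad\quad
\inner{G,B}\le\beta\norm{G}_F+b\norm{G}_1\quad\text{for every matrix }G.
\end{equation}
The second follows by splitting $B$ at the threshold $b$.

\smallskip\noindent\emph{Step 1: grouping the rows.}
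Give $r$ the level $l_r=\lfloor\log d_r/\log(1/\kappa)\rfloor$. For an offset $j\in\{0,\dots,J-1\}$, partition the indices into classes $U_i=\{r:\lfloor(l_r-j)/J\rfloor=i\}$. A pair with $|l_r-l_s|\le1$ is separated by at most one offset. We can thus fix an offset for which the separated pairs of this kind contribute at most $\sigma^2/J$ to $\sum_{r,s}E_{rs}^2$.

Let $E_i$ be the restriction of $E$ to $U_i\times U_i$, extended by zero. Let $Z_{rs}=E_{rs}$ if $d_s\le\kappa d_r$, and $Z_{rs}=0$ otherwise. If $l_r\ge l_s+2$, then $d_s\le\kappa d_r$. Since $E_{rs}X_{rs}=E_{rs}^2\ge0$, we obtain
\begin{equation}\label{eq:split}
\sigma^2\le\frac{\sigma^2}{J}+2\inner{Z,X}+\sum_i\inner{E_i,X}.
\end{equation}

\smallskip\noindent\emph{Step 2: rows of very different weight.}
The hypothesis implies $X=B^{1/2}WB^{1/2}$ with $\norm{W}_{\rm op}\le1$. Hence $|u^\top Xv|^2\le(u^\top Bu)(v^\top Bv)$ for all $u,v$. Let $z_r^\top$ be the $r$-th row of $Z$, let $D=\mathrm{diag}(d_r)$, and put $G=Z^\top D^{-1}Z=\sum_rz_rz_r^\top/d_r$. Using $B_{rr}\le1$ and the Cauchy--Schwarz inequality,
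\[
\inner{Z,X}\le\sum_r(z_r^\top Bz_r)^{1/2}\le\Big(\sum_rd_r\Big)^{1/2}\inner{G,B}^{1/2}.
\]
We have $\norm{G}_1\le\sum_rd_r$. The absolute row sums of $D^{-1}Z$ are at most one. Its absolute column sums satisfy $\sum_r|Z_{rs}|/d_r\le\kappa\sum_r|E_{rs}|/d_s=\kappa$. Thus $\norm{D^{-1}Z}_{\rm op}\le\sqrt\kappa$, and $\norm{G}_F\le\sqrt\kappa\,\sigma$. By \eqref{eq:basic} and $\beta<\sigma$,
\begin{equation}\label{eq:unbal}
\inner{Z,X}\le\sigma^2\Big(\frac{\sqrt\kappa}{a}+\frac{b}{a^2}\Big)^{1/2}\le\frac{\sigma^2}{J}.
\end{equation}

\smallskip\noindent\emph{Step 3: rows in the same class.}
Write $1-\sqrt{1-y}=\sum_{j\ge1}\gamma_jy^j$. Then $\gamma_j\ge0$, $\sum_j\gamma_j=1$ and $\sum_{j>\nu}\gamma_j=\binom{2\nu}{\nu}4^{-\nu}\le\nu^{-1/2}$. Hence the classical polynomial
\[
p(x)=\sum_{j=1}^{\nu}\gamma_j\big(1-(1-x^2)^j\big)
\]
satisfies $0\le p(x)\le|x|\le p(x)+\nu^{-1/2}$ on $[-1,1]$. It has no constant term, and the moduli of its coefficients sum to at most $2^\nu$.

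For a non-empty class let $\Delta_i=\max_{r\in U_i}d_r$. Then $\norm{E_i}_{\rm op}\le\Delta_i$, and the matrix powers satisfy $\|E_i^j\|_1\le\Delta_i^{j-1}\norm{E_i}_1$ for $j\ge1$. Define the matrix polynomial $P_i=\Delta_i\,p(E_i/\Delta_i)$. The properties of $p$ give
\[
\norm{P_i}_F\le\norm{E_i}_F,\qquad
\norm{P_i}_1\le2^\nu\norm{E_i}_1,\qquad
(E_i^2)^{1/2}\preceq P_i+\nu^{-1/2}\Delta_iI_{U_i},
\]
where $I_{U_i}$ is the coordinate projection onto $U_i$. Splitting $E_i$ into its positive and negative spectral parts shows that $\inner{E_i,X}\le\inner{(E_i^2)^{1/2},B}$. Moreover, $\Delta_i\le\kappa^{-J}d_r$ for $r\in U_i$. The $P_i$ have disjoint supports, so $P=\sum_iP_i$ has $\norm{P}_F\le\sigma$. Using $B_{rr}\le1$ and \eqref{eq:basic}, we get
\begin{equation}\label{eq:bal}
\sum_i\inner{E_i,X}\le\inner{P,B}+\frac{\kappa^{-J}}{\sqrt\nu}\sum_rd_r
\le\beta\sigma+\Big(2^\nu b+\frac{\kappa^{-J}}{\sqrt\nu}\Big)\frac{\sigma^2}{a}
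\le\beta\sigma+\frac{2\sigma^2}{J}.
\end{equation}
Inserting \eqref{eq:unbal} and \eqref{eq:bal} into \eqref{eq:split} gives $(1-5/J)\,\sigma\le\beta$, as required.
\end{proof}

Summing this inequality over a sequence of thresholds gives a general criterion.

\begin{theorem}\label{th:suff}
For $k\in\N$ and $\eps>0$ there is $m=m(k,\eps)$ with the following property. Let $M:(0,1]\to(0,\infty)$ be non-decreasing, with
\begin{equation}\label{eq:suff}
M(t)\le\Lambda\,M(e^{-1/t}),\qquad 0<t\le1 .
\end{equation}
Then all $X,B$ as in Theorem~\ref{th:thr} satisfy
\[
\sum_{r,s}X_{rs}^{2k}\,M(|X_{rs}|)\le(1+\eps)\Lambda^{m+1}\sum_{r,s}B_{rs}^{2k}\,M(|B_{rs}|),
\]
where zero entries are omitted. In particular, every generating function $\phi\asymp t^{2k}M(t)$ has a finite gap.
\end{theorem}
\begin{proof}
Let $a_0=1$ and $a_{j+1}=\exp(-1/a_j)$. Take $c$ from Theorem~\ref{th:thr} and $m\in\N$ with $2^{m-1}\ge c$. As $e^{-1/t}\le t^2$, we have $a_{j+m-1}\le a_j^c$, and so $a_{j+m}\le\exp(-a_j^{-c})$. Since $a_1<\frac12$,
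\[
N_{a_{j+1}}(X)\le(1+\eps)\,N_{a_{j+1+m}}(B),\qquad j\ge0 .
\]
Letting $j\to\infty$ also gives $N_0(X)\le(1+\eps)N_0(B)$.

Put $w_j=M(a_j)$ and $w_\infty=\lim_jw_j$. For $t\in(0,1]$ let $i\ge0$ be minimal with $t\ge a_{i+1}$. Then $w_{i+1}\le M(t)\le w_i$. By \eqref{eq:suff} we have $w_j\le\Lambda w_{j+1}$, and therefore
\begin{align*}
w_\infty+\sum_{j\ge0}(w_j-w_{j+1})\,\mathbf 1[t\ge a_{j+1}]&=w_i\ \ge\ M(t),\\
w_\infty+\sum_{j\ge0}(w_j-w_{j+1})\,\mathbf 1[t\ge a_{j+1+m}]&=w_{\max\{i-m,0\}}\ \le\ \Lambda^{m+1}M(t).
\end{align*}
Adding the inequalities for $N$ with the non-negative weights $w_j-w_{j+1}$ and $w_\infty$ proves the first claim. The second follows from Lemma~\ref{le:mono}, because $0\preceq A\preceq B$ implies $-B\preceq A\preceq B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The function $w(s)=\theta^{\log^*(1/s)}$ is positive and non-decreasing on $(0,1]$, so $\phi_\theta$ is a generating function. It satisfies $w(e^{-1/s})=\theta\,w(s)$. For $t\in(0,1]$ we have $\phi_\theta(t)=t^{2k}M(t)$ with the non-decreasing function
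\[
M(t)=2k\int_0^1u^{2k-1}w(ut)\,du .
\]
For $u,t\in(0,1]$ we have $\log(1/u)\le(1/u-1)/t$, that is, $ue^{-1/t}\ge e^{-1/(ut)}$. Thus $w(ue^{-1/t})\ge\theta\,w(ut)$, and \eqref{eq:suff} holds with $\Lambda=1/\theta$. Theorem~\ref{th:suff} gives $\Gamma(\phi_\theta)\le(1+\eps/2)\,\theta^{-m-1}$, where $m=m(k,\eps/2)$ does not depend on $\theta$. This is at most $1+\eps$ for $\theta$ close to one.

Restricting the integral to $u\ge\frac12$ and using $t/2\ge e^{-1/t}$ shows that $\frac\theta2w(t)\le M(t)\le w(t)$. As $t\to0$, the ratio $\phi_\theta(t)/t^{2j}$ therefore tends to zero for $j\le k$ and to infinity for $j>k$. So $\phi_\theta$ is not comparable to an even power, and hence not to a function \eqref{eq:exact}.
\end{proof}

\paragraph{Examples}
\begin{itemize}
\item \emph{An almost monotone norm.} Take $\phi=\phi_\theta$ with gap at most $1+\eps$, and let $\norm{Y}_\phi=\inf\{\mu>0:\Phi(Y/\mu)\le1\}$ be the Orlicz norm of the entries. By convexity, $0\preceq A\preceq B$ implies $\norm{A}_\phi\le(1+\eps)\norm{B}_\phi$, with no restriction on the diagonal. The all-ones matrix has norm $1/\phi^{-1}(T^{-2})$ for large $T$. This is $T^{1/k-o(1)}$, but also $o(T^{1/k})$. So $\norm{\cdot}_\phi$ is not equivalent, uniformly in $T$, to any entrywise $q$-norm.

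\item \emph{Sparse output kernels.} For $\psi_a(t)=\max\{t^2-a^2,0\}$ on $[-1,1]$, the relaxed problem is solved by hard thresholding, $\Theta_{rs}=2\rho_{rs}\mathbf 1[|\rho_{rs}|>a]$. This sets small entries exactly to zero, which no function \eqref{eq:exact} does. The formula of Lemma~\ref{le:mono} still holds, and $\psi_{\eps b}(t)\ge(1-\eps^2)t^2$ for $|t|\ge b$ and $\eps<1$. By Theorem~\ref{th:thr}, the relaxed value for $\psi_a$ is at most $(1-\eps)^{-1}$ times the constrained value for $\psi_{\eps b}$, for every $T$.

\item \emph{A majorant inequality.} Let $|f|\le g$ be real functions on $\{-1,1\}^d$ with $\mathbb Eg\le1$. The matrices $X=(\hat f(S\triangle S'))$ and $B=(\hat g(S\triangle S'))$ represent multiplication by $f$ and $g$ in the Walsh basis, so $-B\preceq X\preceq B$. Theorem~\ref{th:suff} gives $\sum_S\phi_\theta(\hat f(S))\le(1+\eps)\sum_S\phi_\theta(\hat g(S))$ for $\theta$ close to one, uniformly in $d$.
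\end{itemize}

\section{Necessary Conditions for a Bounded Gap}\label{sec:nec}

Theorem~\ref{th:main} leaves open how far from an even power a function with a bounded gap can be. The next result shows that it must have the same form as in Theorem~\ref{th:suff}. Table~\ref{tab:ex} lists some consequences of the two theorems.

\begin{theorem}\label{th:nec}
Let $\phi$ be a generating function with $\Gamma(\phi)<\infty$. Then $\phi\asymp t^{2k}M(t)$ for some $k\in\N$ and a non-decreasing $M:(0,1]\to(0,\infty)$ that satisfies, for a constant $\Lambda$,
\begin{equation}\label{eq:nec}
M(t)\le\Lambda\,M(t^2),\qquad0<t\le1 .
\end{equation}
In particular, there are $C_0,\gamma>0$ with $C_0^{-1}t^{2k}\log(e/t)^{-\gamma}\le\phi(t)\le C_0t^{2k}$ on $(0,1]$.
\end{theorem}

\begin{table}[t]\centering
\caption{The gap of a generating function according to its order near zero, for $k\in\N$.}\label{tab:ex}
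\smallskip
\begin{tabular}{lll}
\toprule
Order of $\phi(t)$ as $t\to0$ & Gap & Reason\\
\midrule
$t^{2k}\log^*(1/t)$ & infinite & Theorem~\ref{th:nec}\\
$t^{2k}$ & finite & \cite{JLHS}\\
$t^{2k}/\log^*(1/t)$ & finite & Theorem~\ref{th:suff}\\
$t^{2k}\,\theta^{\log^*(1/t)}$, $0<\theta<1$ & finite & Theorem~\ref{th:suff}\\
$t^{2k}/\log(1/t)$ & not decided & \\
$t^{2k}\exp\big(-\sqrt{\log(1/t)}\big)$ & infinite & Theorem~\ref{th:nec}\\
\bottomrule
\end{tabular}
\end{table}

We test \eqref{eq:mono} on two families of matrices. The first excludes functions that vanish faster than every power. Write $R_j(t)=\phi(t)/t^{2j}$, and recall that $\phi$ is increasing on $[0,1]$.

\begin{lemma}\label{le:flat}
If $\Gamma=\Gamma(\phi)<\infty$, then $R_j$ is unbounded on $(0,1]$ for all large $j$.
\end{lemma}
\begin{proof}
For $t\in(0,1]$ let $u_\pm=(1,\pm t,\dots,\pm t)^\top/\sqrt2\in\R^{1+d}$. Put $A=u_+u_+^\top$ and $B=A+u_-u_-^\top$. Then \eqref{eq:mono} gives $2d\,\phi(t/2)\le\Gamma\big(\phi(1)+d^2\phi(t^2)\big)$. Choosing $d=\lceil(\phi(1)/\phi(t^2))^{1/2}\rceil$ yields
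\[
\phi(t/2)^2\le H\,\phi(t^2),\qquad H=\tfrac94\Gamma^2\phi(1).
\]
So $g(x)=\phi(x/4)/H$ satisfies $g(x^2)\ge g(x)^2$, and $g(2^{-2^i})\ge g(1/2)^{2^i}$ for all $i$. Along this sequence $g(x)$ is at least a fixed power of $x$, which proves the claim.
\end{proof}

The second family ties the exponent to an even integer. It is obtained by evaluating Paley's matrix~\cite{Paley} along polynomials.

\begin{lemma}\label{le:three}
Let $\Gamma=\Gamma(\phi)<\infty$ and let $j\ge0$ be an integer. There are constants $C_1,D\ge1$ and $t_0\in(0,1/D]$ such that
\begin{equation}\label{eq:three}
\phi(st)\le C_1\big(t^{2j+2}\phi(s)+t^{-2j}\phi(Dst^2)\big),\qquad0<s\le1,\quad0<t\le t_0 .
\end{equation}
\end{lemma}
\begin{proof}
Let $Q$ be a large power of $5$, and let $\chi$ be the quadratic character of $\mathbb F_Q$, with $\chi(0)=0$. The matrix $S=(\chi(x-y))_{x,y\in\mathbb F_Q}$ is symmetric and satisfies $S^2=Q\Pi$, where $\Pi=I-\mathbf 1\mathbf 1^\top/Q$~\cite{Paley}. As $\Pi$ is an orthogonal projection, $-\Pi\preceq Q^{-1/2}S\preceq\Pi$. Index the tasks by the $Q^{2j+1}$ polynomials over $\mathbb F_Q$ of degree at most $2j$, and put
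\[
B_{fg}=\frac1Q\sum_{x\in\mathbb F_Q}\Pi_{f(x),g(x)},\qquad
X_{fg}=\frac1{Q^{3/2}}\sum_{x\in\mathbb F_Q}\chi\big(f(x)-g(x)\big).
\]
For each $x$, the matrix $\big((\Pi\pm Q^{-1/2}S)_{f(x),g(x)}\big)_{f,g}$ is p.s.d. Hence $A=(B+X)/2$ satisfies $0\preceq A\preceq B$.

The diagonal entries of $B$ equal $1-1/Q$. For $f\ne g$ we have $B_{fg}=(z-1)/Q$, where $z\le2j$ is the number of roots of $f-g$. So $-1/Q\le B_{fg}$ and $|B_{fg}|\le(2j+1)/Q$.

If $f-g=h^2$ with $h\neq0$, then $X_{fg}\ge(Q-j)Q^{-3/2}$, and so $A_{fg}\ge\frac14Q^{-1/2}$ for large $Q$. Every row contains $(Q^{j+1}-1)/2\ge Q^{j+1}/4$ such entries. Applying \eqref{eq:mono} to $sA$ and $sB$ and dividing by the number of rows gives
\[
\tfrac14Q^{j+1}\,\phi\Big(\frac{s}{4\sqrt Q}\Big)\le\Gamma\Big(\phi(s)+Q^{2j+1}\phi\Big(\frac{(2j+1)s}{Q}\Big)\Big).
\]
For small $t$ choose $Q$ with $1/(80t^2)<Q\le1/(16t^2)$. This gives \eqref{eq:three} with $D=80(2j+1)$.
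\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:nec}]
The function $R_0=\phi$ is bounded. By Lemma~\ref{le:flat} there is a largest $k\ge0$ for which $R=R_k$ is bounded. Then $R(t)/t^2$ is unbounded as $t\to0$.

\smallskip\noindent\emph{Step 1: a lower bound along a sequence.}
Taking $j=k$ and $s=1$ in \eqref{eq:three} gives a constant $C_2\ge1$ with
\begin{equation}\label{eq:rec}
R(t)\le C_2\big(t^2+R(Dt^2)\big),\qquad t\le t_0 .
\end{equation}
Choose $x_0\le t_0$ with $R(x_0)\ge2C_2x_0^2$ and $2C_2D^2x_0^2\le1$. Put $x_{i+1}=Dx_i^2$, so that $Dx_i=(Dx_0)^{2^i}$ decreases doubly exponentially. If $R(x_i)\ge2C_2x_i^2$, then \eqref{eq:rec} yields
\[
R(x_{i+1})\ge\frac{R(x_i)}{2C_2}\ge x_i^2\ge2C_2x_{i+1}^2 .
\]
By induction,
\begin{equation}\label{eq:seq}
R(x_i)\ge(2C_2)^{-i}R(x_0),\qquad i\ge0 .
\end{equation}
For $k=0$ this contradicts the convexity bound $\phi(x_i)\le x_i\phi(1)$. Hence $k\ge1$.

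\smallskip\noindent\emph{Step 2: monotonicity.}
Let $M(s)=\sup_{0<x\le s}R(x)$, which is finite and non-decreasing. Take $j=k-1$ in \eqref{eq:three} and divide by $(st)^{2k}$. The last argument in \eqref{eq:three} is at most $s$, so for a constant $C_3$ and all small $t$,
\[
R(st)\le C_3\big(R(s)+t^2M(s)\big),\qquad0<s\le1 .
\]
Fix $t_1$ such that this holds for $t\le t_1$ and $C_3t_1^2\le\frac12$. For $t_1\le t\le1$ we have $R(st)\le t_1^{-2k}R(s)$, because $\phi$ is increasing. Taking the supremum over $t$ gives $M(s)\le C_4R(s)$ with $C_4=\max\{2C_3,t_1^{-2k}\}$. Thus $\phi\asymp t^{2k}M(t)$.

\smallskip\noindent\emph{Step 3: slow variation.}
For $t\in[x_{i+1},x_i]$ we have $M(t)\ge R(x_{i+1})$, so \eqref{eq:seq} implies $t^2/M(t)\to0$ as $t\to0$. Together with \eqref{eq:rec} this gives $M(t)\le2C_2C_4M(Dt^2)$ for small $t$. We apply this twice. Since $D^3t^4\le t^2$ for small $t$, we obtain \eqref{eq:nec} near zero. Enlarging $\Lambda$ extends it to $(0,1]$. Finally, iterating \eqref{eq:nec} gives $M(2^{-2^i})\ge\Lambda^{-i}M(\frac12)$, and the logarithmic lower bound follows by monotonicity.
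\end{proof}

\paragraph{The exact case}
It remains to check that, without any smoothness assumption, the functions \eqref{eq:exact} are the only ones with gap one. This is essentially the following classical result.

\begin{theorem}[\cite{Sch,Rud}; see also \cite{Hiai}]\label{th:sch}
Let $f:(-1,1)\to\R$. The matrix $(f(A_{rs}))$ is p.s.d.\ for every p.s.d.\ matrix $A$ of any size with entries in $(-1,1)$ if and only if $f(t)=\sum_{j\ge0}c_jt^j$ on $(-1,1)$ with all $c_j\ge0$.
\end{theorem}

\begin{corollary}\label{cor:exact}
A generating function has gap one if and only if it has the form \eqref{eq:exact}.
\end{corollary}
\begin{proof}
If $0\preceq A\preceq B$, then $A^{\circ2j}\preceq B^{\circ2j}$, as shown at the start of the proof of Theorem~\ref{th:thr}. Summing the entries proves sufficiency.

Conversely, let $\Gamma(\phi)=1$. Put $\phi^{(\delta)}(t)=\int\phi(st)h_\delta(s)\,ds$, where $h_\delta$ is a smooth probability density supported in $(1-\delta,1)$. This function satisfies \eqref{eq:mono} with $\Gamma=1$ and is differentiable away from zero. It is also differentiable at zero, since $\phi(t)=O(t^2)$ by Theorem~\ref{th:nec}. Differentiating along $B=A+\eta vv^\top$ at $\eta=0$ shows that its derivative preserves positive semidefiniteness. By Theorem~\ref{th:sch}, $\phi^{(\delta)}$ has the form \eqref{eq:exact}, with coefficients summing to at most $\phi(1)$. Let $\delta\to0$ along a sequence for which every coefficient converges. This gives \eqref{eq:exact} on $(-1,1)$, and at $\pm1$ by continuity.
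\end{proof}

\section{Conclusion}

We studied when the semidefinite constraint on an output kernel can be removed at a cost that does not grow with the number of tasks. For even separable regularizers, the generating function must then be an even power up to a polylogarithmic factor. It need not be within a constant factor of an exact one, even if the cost is only $1+\eps$. In this sense Schoenberg's theorem is not stable. These are statements about optimal values: outside the exact class the relaxed dual need not be concave, and we claim no faster algorithm.

The functions between \eqref{eq:suff} and \eqref{eq:nec}, such as those of order $t^2/\log(1/t)$, remain undecided. If Theorem~\ref{th:thr} held with $b=a^c$ and some constant in place of $1+\eps$, the proof of Theorem~\ref{th:suff} would show that \eqref{eq:nec} is also sufficient. We do not know whether this is the case.

\end{document}
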